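# Latent Hierarchical Causal Structure from Two-Sided Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Low, Xie, Glymour and Zhang (2022) state that rank constraints identify every irreducible linear latent hierarchical (IL²H) graph, up to Markov equivalence and two graph operators. We show that this statement cannot be proved at full strength, because it is false: two IL²H graphs can generate the same measured distribution, both faithfully, while their targets have different numbers of latent variables. We then prove the stated conclusion under an additional regularity condition, with a different procedure and a short argument. The idea is to test both sides of a rank-deficient bipartition. A bipartition that passes this test is located at a single maximal latent cover, so clusters never need to be corrected. The proof consists of three lemmas and rests on the trek separation theorem.

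## 1 Introduction

When measured variables share hidden causes, blocks of their covariance matrix lose rank. One line of research uses this to find latent variables that have measured children (Silva et al., 2006; Kummerfeld and Ramsey, 2016). Another recovers latent trees (Choi et al., 2011; Anandkumar et al., 2011). Huang et al. (2022), cited below as [H], treat hierarchies of *sets* of latent variables, called covers, whose children may themselves be latent.

Their main result, Theorem 10, says that their algorithm asymptotically identifies the Markov equivalence class of $\mathcal O_{\min}(\mathcal O_s(\mathcal G))$ for every IL²H graph $\mathcal G$. The argument follows a greedy search for clusters, a procedure that repairs the false clusters caused by "bond sets", and a procedure that repairs edges.

This paper asks two questions. (1) Do the IL²H conditions determine that equivalence class? (2) When it is determined, can it be found without making and repairing errors? There are two corresponding contributions.

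- The answer to the first question is no, whatever algorithm is used (Theorem 5).
- For *regular* IL²H graphs, the class can be read directly from one family of bipartitions of the measured variables (Theorem 6). Regular graphs may contain latent children, nested covers and colliders, and a cover of size $k$ may have just $k+1$ children and $k+1$ further neighbors.

The positive result is weaker than the claim in [H], since it has an extra hypothesis. It also concerns a different algorithm, which examines all bipartitions and is not efficient. No lemma of [H] is used.

Section 2 gives the model and conditions, Section 3 the procedure and its three lemmas, and Section 4 the main theorems. All proofs are in the Appendix. We write $\mathbf X$ for the measured variables, $Pa(C)$ for the set of all parents of variables in $C$, and $r(A,B)$ for the rank of the cross-covariance matrix $\Sigma_{A,B}$.

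## 2 Latent Hierarchical Causal Model

Let $\mathcal G$ be a connected directed acyclic graph in which measured variables have no children. Each variable is a linear function of its parents plus noise. The noise terms are independent and have positive variances. Definitions 1–2 and Conditions 1–2 are those of [H].

**Definition 1 (Pure Children).** Given a set $L$ of latent variables, consider the non-root variables outside $L$ whose parents all lie in $L$. If their parents together make up $L$, they form $PCh(L)$; otherwise $PCh(L)$ is empty. Taking pure children repeatedly gives the pure descendants $PDe(L)$.

**Definition 2 (Latent Atomic Cover).** A set $L$ of $k$ latent variables is a *cover* if:

1. some $C\subseteq PCh(L)$ with $|C|=k+1$ satisfies $|Pa(C')|\ge\min(|C'|,k)$ for all $C'\subseteq C$;
2. $L$ has $k+1$ neighbors outside $C$;
3. $L$ has no partition into sets $L',L''$ that both satisfy items 1–2 and have $(PCh(L')\cup PCh(L''))\setminus L=PCh(L)$.

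As in Example 2 of [H], a neighbor need only be adjacent to some variable of $L$.

**Condition 1 (IL²H Graph).**

1. Each latent variable lies in a cover.
2. If two covers share a pure descendant, one is contained in the other or in the pure descendants of the other.
3. If three covers form a chain $L'\to L\to L''$ or a fork $L'\leftarrow L\to L''$, then $L$ has at least $2|L|$ neighbors outside $L'\cup L''$. Parents forming a v-structure at $L$ are not counted.

**Condition 2 (Rank Faithfulness).** Each covariance submatrix has the largest rank that $\mathcal G$ allows.

Faithfulness fails only on a proper algebraic set of parameters. The faithful parameters therefore form an open dense set of full measure.

We now introduce the additional condition. Call the maximal covers and the individual measured variables *units*. We will require:

**(R1)** The units are disjoint. All variables of a unit have the same parents, and these lie in a single unit.

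Under (R1) there is no edge inside a unit, and a directed cycle of units would give a directed cycle in $\mathcal G$. The units thus form a rooted tree $T$ with leaf set $\mathbf X$, although $\mathcal G$ itself is usually not a tree. Let $\mathbf X(U)$ be the set of leaves in the subtree of a unit $U$.

**Definition 3 (Ports).** The *ports* of a maximal cover $M$ are its child units and, unless $M$ is the root, the set $Pa(M)$. Each port lies in its own component of $T-M$, called its *branch*. A port is *full* if each of its variables is adjacent to all of $M$. It is *large* if it has more than one variable.

**Definition 4 (Balanced Division).** A set of ports of $M$ is *ample* if it contains distinct variables $v_m$ $(m\in M)$, with $v_m$ adjacent to $m$, and one more variable, the *spare*, that lies in a full port. A division of the ports into two sets is *balanced* if both are ample.

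**Condition 3 (Regularity).** The graph satisfies (R1), and each maximal cover $M$ satisfies the following.

**(R2)** $M$ has a balanced division.

**(R3)** If $M$ has two or more large ports, then for any two disjoint pairs of ports, some balanced division separates both pairs.

(R2) strengthens the two counts of $k+1$ in Definition 2: the two groups must use different ports, and each must reach all of $M$. (R3) plays the role of Condition 1(3). When all ports are full, both follow from the IL²H conditions, with one exception at the root (Proposition 7).

**Example 1.** Figure 4(a) of [H] has paths $L_1\to L_2\to L_4$ and $L_1\to L_3\to L_4$, and each $L_i$ has measured children $X_{2i-1},X_{2i}$. The maximal covers are $\{L_1\}$, $\{L_2,L_3\}$ and $\{L_4\}$. The middle one has the balanced division $\{X_3,X_5,L_4\}\mid\{X_4,X_6,L_1\}$. At the other two, put the measured children on one side. No maximal cover has two large ports, so the graph is regular.

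## 3 Structure Identification with Rank-Deficiency Constraints

A *split* $A\mid B$ is a partition of $\mathbf X$ into two nonempty sets. Two splits *cross* if each side of one meets each side of the other. Deleting an edge of $T$ gives an *edge split*. Dividing the ports of $M$, and hence the leaves of their branches, gives a *split at $M$*.

**Algorithm 1.** *Input:* data on $\mathbf X$.

1. List the solid splits (Definition 5).
2. Keep those that cross no solid split. Build the tree that has these as the splits of its inner edges.
3. At each inner vertex, find the largest rank of a split at that vertex, and replace the vertex by that many latent variables. Join all pairs of variables belonging to adjacent vertices.

*Output:* this skeleton, with no v-structures among covers.

We first recall how ranks are expressed in the graph. A *trek* from $A$ to $B$ is a pair of directed paths with a common source, its *top*. The left path ends in $A$ and the right path ends in $B$. A pair of vertex sets $(K_A,K_B)$ *separates* $A$ from $B$ if every such trek meets $K_A$ on its left path or $K_B$ on its right path.

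**Theorem 1 (Trek Separation; Sullivant et al., 2010, Theorem 2.8).** *Under rank faithfulness,*
$$r(A,B)=\min\{|K_A|+|K_B| : (K_A,K_B)\text{ separates }A\text{ from }B\}.$$

In particular, $k$ vertex-disjoint treks force rank at least $k$, and two variables joined by a trek are correlated.

A trek from $\mathbf X(U)$ to any other measured variable has its top above $U$, so its left path meets both $U$ and $Pa(U)$. Also, one side of any split at $M$ consists only of child ports. This gives two upper bounds:

- **(U1)** A split at $M$ has rank at most $|M|$.
- **(U2)** The split between the branch of a port $V$ and the remaining variables has rank at most $|V|$.

**Rank Test.** Given $n$ independent samples, estimate a rank by counting the singular values of the sample submatrix that exceed $n^{-1/4}$. With finite fourth moments, the sample covariance has error $O_P(n^{-1/2})$, and so do these singular values. There are finitely many submatrices, so all estimated ranks are correct with probability tending to one.

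For the rest of this section, $\mathcal G$ is regular, the distribution is rank faithful, and ranks are exact.

### 3.1 Phase I: Finding Solid Splits

**Definition 5 (Solid Split).** A split $A\mid B$ of rank $k\ge1$ is *solid* if $\Sigma_{A,B}$ has $k+1$ rows any $k$ of which are linearly independent, and also $k+1$ columns with this property.

**Example 2.** In Figure 3(a) of [H], the false cluster $\{X_9,X_{10},X_{11}\}$ has rank two against the other variables. The columns for $X_1,\dots,X_4$ are proportional, as are those for $X_5,\dots,X_8$. No three columns are pairwise independent, so this split is not solid.

Solid splits have the following property.

**(∗)** *If the rows of a solid split of rank $k$ are divided into two sets whose ranks sum to at most $k$, then those ranks are $k$ and $0$. The same holds for columns.*

Indeed, if both sets contained some of the $k+1$ distinguished rows, their ranks would sum to at least $k+1$. So one set contains them all and has rank $k$.

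The first lemma replaces the analysis of bond sets and the refinement of clusters.

**Lemma 2 (Location of Solid Splits).** *Every solid split is a split at some maximal cover.*

**Lemma 3 (Existence of Solid Splits).** *A balanced division at $M$ gives a solid split of rank $|M|$. Every edge of $T$ between two maximal covers also gives a solid split.*

### 3.2 Phase II: Finding the Tree

**Lemma 4 (Uncrossed Splits).** *A solid split is an edge split of $T$ if and only if it crosses no solid split.*

A tree with no vertex of degree two is determined by its edge splits (Buneman, 1971). To construct it, fix a leaf, take from each split the side that omits this leaf, and order these sets by inclusion. The splits of the leaf edges are known in advance.

### 3.3 Phase III: Finding the Cardinalities

By (U1), every split at $M$ has rank at most $|M|$. By (R2) and Lemma 3, one of them attains this bound. Once the tree is known, step 3 therefore gives each maximal cover its correct size.

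## 4 Theoretical Results

We recall the target of identification from [H].

**Definition 6 (Operators and Equivalence).** The *skeleton operator* $\mathcal O_s$ adds all missing edges from each cover to its pure children. The *minimal-graph operator* $\mathcal O_{\min}$ merges a cover $L$ into its parent set $P$ when $L\subseteq PCh(P)$, $|L|=|P|$, and either the pure children of $L$ or the siblings of $L$ form a single cover. Two graphs are *Markov equivalent* if, after renaming latent variables, they have the same variables, the same skeleton, and the same v-structures among covers.

**Theorem 5 (Non-identifiability of IL²H Graphs).** *In each pair below, both graphs are IL²H. They admit rank-faithful Gaussian models with the same measured distribution, but their images under $\mathcal O_{\min}\circ\mathcal O_s$ are not Markov equivalent. The $X_i$ and $Y_i$ are measured, and an arrow between sets denotes all possible edges.*

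- **(a)** *$\mathcal G$ is $\{L_1,\dots,L_4\}\to\{X_1,\dots,X_{10}\}$. The graph $\mathcal G'$ adds $L_0\to\{L_1,\dots,L_4\}$.*
- **(b)** *$\mathcal G$ has $L_1\to\{Y_1,\dots,Y_5\}$ and $\{L_1,L_2\}\to\{X_1,X_2,X_3\}$. The graph $\mathcal G'$ adds $L_3\to\{X_1,X_2,X_3\}$.*
- **(c)** *Both graphs have $L_0\to\{Y_1,\dots,Y_4\}$ and $\{L_1,L_2\}\to\{X_1,\dots,X_6\}$. In addition, $\mathcal G$ has $L_0\to L_1$, while $\mathcal G'$ has $L_1\to L_0$.*

*Consequently, no algorithm has the property asserted in Theorem 10 of* [H].

One pair would suffice, but the three fail for different reasons. In (a), all the neighbors of $L_0$ lie in one cover. In (b), the additional neighbors reach only one variable of the larger cover. These are the defects that (R2) removes. In (c), $\mathcal G$ violates (R1), and $\mathcal O_s$ sends equivalent graphs to inequivalent ones.

**Theorem 6 (Identifiability of Regular IL²H Graphs).** *Let $\mathcal G$ be a regular IL²H graph, and let the distribution be rank faithful with finite fourth moments. With probability tending to one, Algorithm 1 returns the Markov equivalence class of $\mathcal O_{\min}(\mathcal O_s(\mathcal G))$.*

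Here $\mathcal O_s$ acts on every cover, as it is defined in [H]. It therefore absorbs nested covers into maximal ones. In Example 1, the target contains $\{L_2,L_3\}$ as one cover and does not record the v-structure that Figure 4(c) of [H] displays. Dong et al. (2024b) use a variant of $\mathcal O_s$ that preserves nested covers. Theorem 5 holds for either version. For the variant, Theorem 6 applies when there are no nested covers, since the two operators then agree.

The last result shows how little (R2) and (R3) add for graphs that the skeleton operator leaves unchanged.

**Proposition 7 (Fully Connected Covers).** *Let $\mathcal G$ be an IL²H graph satisfying (R1) and $\mathcal O_s(\mathcal G)=\mathcal G$. Then $\mathcal G$ is regular, unless its root $M$ has exactly one latent child unit and at most $|M|$ measured children.*

The exception is needed: the graph $\mathcal G'$ in Theorem 5(a) is of this kind.

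## 5 Conclusions and Future Work

The IL²H conditions alone do not determine even the number of latent variables. For regular graphs, the solid splits that cross no other solid split give the tree of maximal covers, and their sizes are read off as ranks.

Regularity is a real restriction, and we do not claim that it is necessary. It excludes triangles, roots with only one full child, and both graphs in Figure 1 of [H]. It remains to find the exact conditions for identifiability, to recover nested covers by a similarly short argument, and to avoid enumerating all splits.

## A Appendix

### A.1 Related Work

The closest work is [H], which supplies the model, covers, operators and the use of measured descendants as surrogates. Other related work falls into three groups.

- **Rank-based discovery.** Dong et al. (2024a) extend the approach of [H] to measured variables with children, again through a three-phase search. Ng et al. (2024) develop score-based methods under the structural assumptions of [H], and Kong et al. (2024) adapt the theory to discrete variables. Dong et al. (2025) treat latent groups with twice as many measured children as members. We make no claim about the validity of these results.
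- **Trees from splits.** Reconstruction from edge splits is due to Buneman (1971). Selecting the splits that cross no others is the device of Cunningham and Edmonds (1980). Low-rank bipartitions are a familiar tool for latent trees; see Jaffe et al. (2020). Anandkumar et al. (2011) treat vector-valued hidden nodes of a common dimension.
- **Factor analysis and matroids.** For $k=1$, solidity is a tetrad-type condition as in Silva et al. (2006). (R2) resembles the row-deletion condition of Anderson and Rubin (1956). Property (∗) is the standard fact that a matroid with a spanning circuit is connected apart from its loops. The counterexamples use three classical ambiguities: a change of factor basis, the exact fit of one factor to three variables, and the reversal of an edge between two otherwise parentless variables.

### A.2 Proof of Lemma 2

The two spares of a balanced division lie in different full ports. Hence every maximal cover has a full child, and the root has two. Starting at a unit $U$ and repeatedly passing to a full child, we reach a measured variable $w(U)$ that descends from every variable of $U$. Each $x\in\mathbf X(U)$ has an ancestor in $U$, so a trek within the subtree of $U$ joins $x$ to $w(U)$.

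Let $A\mid B$ be solid of rank $k$. Choose a separating pair with $|K_A|+|K_B|=k$, and put $K=K_A\cup K_B$. No measured variable lies in $K$. Otherwise, deleting its row or column would lower the rank, contrary to solidity.

Choose a maximal cover $M$ that meets $K$ while no unit below it does, and put $D=\mathbf X(M)$. For a child $U$ of $M$, the treks joining $\mathbf X(U)$ to $w(U)$ avoid $K$. Thus $\mathbf X(U)$ lies on one side of the split. In particular, no trek from $A$ to $B$ has its top strictly below $M$.

Exchanging the sides if necessary, assume $w(M)\in B$. We claim that
$$r(A,B\setminus D)=0\quad\text{or}\quad r(A\setminus D,B)=0. \tag{1}$$

*Case 1: $M\subseteq K_B$.* Every trek from $A$ to $B\cap D$ meets $M$ on its right path, and no trek to $B\setminus D$ does. Hence
$$r(A,B\cap D)\le |M|,\qquad r(A,B\setminus D)\le k-|M|.$$
By (∗), the second rank is zero.

*Case 2: some $m\in M$ is not in $K_B$.* Put $t=|K_A\cap M|+|K_B\cap M|\ge1$. Let $S$ consist of the variables of $M$ that have a descendant in $A$. Each $s\in S$ is the top of a trek from $A$ to $w(M)$ whose other vertices lie below $M$, so $s\in K$. Every trek from $A\cap D$ to $B$ meets $S$ on its left path. Therefore
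$$r(A\cap D,B)\le|S|\le t.$$

Next, $(K_A\setminus M,K_B\setminus M)$ separates $A\setminus D$ from $B$. Suppose some trek escapes this pair. Its left path avoids $M$, so its right path must enter $M$, from a parent $p$. By (R1), $p\to m$ is an edge. Replace the part after $p$ by $p\to m\to\cdots\to w(M)$. The resulting trek escapes $(K_A,K_B)$, a contradiction. Thus $r(A\setminus D,B)\le k-t$, and this rank is zero by (∗). This proves (1).

If $M$ is the root, the split is already a split at $M$. Otherwise, one of the root's two full children leads to a choice of $w=w(\text{root})$ outside $D$. This variable is correlated with every measured variable. If $r(A\setminus D,B)=0$, then $w$ cannot lie in $A$. So $w\in B$, which forces $A\setminus D=\emptyset$. The other alternative in (1) is symmetric. Hence the leaves of the parent branch also lie on one side, and $A\mid B$ is a split at $M$. ∎

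### A.3 Proof of Lemma 3

A path of $\mathcal G$ that visits each unit at most once has no collider, because a unit has at most one parent unit. Such a path is therefore a trek.

We first show that the variables of any port $V$ of $M$ can be joined to measured variables by vertex-disjoint paths that move away from $M$ in $T$. Use induction on the size of the branch. The claim is trivial if $V$ is measured. Otherwise $V$ lies in a maximal cover $M'$. One side of a balanced division at $M'$ omits the port leading back to $M$. Join each $m\in V$ to its variable $v_m$ on that side, and continue by induction in the smaller, mutually disjoint branches.

Now take an ample set at $M$ and a subset $M_0\subseteq M$ of size $j\ge1$. Consider the spare together with the variables $v_m$ for $m\in M_0$. Any $j$ of these can be matched to $M_0$ along edges, since the spare can replace any $v_m$. Extending them by the paths above gives:

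**(L)** *The branches of the ample set contain $j+1$ measured variables, any $j$ of which are joined to $M_0$ by vertex-disjoint paths moving away from $M$.*

For a balanced division, apply (L) on both sides with $M_0=M$. Joining the paths at $M$ gives $j=|M|$ disjoint treks between any $j$ chosen variables on one side and any $j$ on the other. The corresponding $j\times j$ minors are nonzero, and (U1) bounds the rank by $j$. The split is therefore solid of rank $|M|$.

For an edge from $M$ to a maximal cover $N$, put $j=\min(|N|,|Pa(N)|)$. Choose $j$-element sets $M_0\subseteq Pa(N)$ and $N_0\subseteq N$. By (R1), they are joined by a perfect matching. At each of $M$ and $N$, apply (L) to the side of a balanced division that omits this edge of $T$. Joining the paths through the matching again gives all the required nonzero minors, and (U2) bounds the rank by $j$. ∎

### A.4 Proof of Lemma 4

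For any maximal cover $M$, one side of any edge split lies within a single branch at $M$. An edge split therefore crosses no split at $M$. By Lemma 2, it crosses no solid split.

Conversely, consider a solid split that is not an edge split. By Lemma 2, it comes from a division $\mathcal C\mid\mathcal D$ at some $M$, with at least two ports on each side. By Lemma 3, it suffices to find a balanced division crossing it. If $M$ has two or more large ports, apply (R3) to a pair from $\mathcal C$ and a pair from $\mathcal D$.

Otherwise, choose a balanced division $\mathcal A\mid\mathcal B$ with the large port, if there is one, in $\mathcal B$. Move unused ports to $\mathcal B$, so that $\mathcal A$ consists of exactly $|M|+1$ single variables. Assume that this division does not cross $\mathcal C\mid\mathcal D$, since otherwise we are done.

Neither $\mathcal C$ nor $\mathcal D$ is a proper subset of $\mathcal A$. Such a side would have $t$ ports, with $2\le t\le|M|$. Its rank would be at least $t$ by the proof of Lemma 3, while each of its ports has rank at most one by (U2). Dividing its rows into one port and the rest would contradict (∗).

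After renaming, we thus have $\mathcal A\subseteq\mathcal C$ and $\mathcal D\subseteq\mathcal B$. Since $\mathcal D$ has at least two ports, one of them is a single variable $q$. Exchange $q$ with a variable of $\mathcal A$, chosen as follows.

- If $q$ is the spare of $\mathcal B$, use the spare of $\mathcal A$.
- If $q$ serves as $v_m$ in $\mathcal B$, use the $v_m$ of $\mathcal A$.
- Otherwise, take any $m\in M$ adjacent to $q$ and use the $v_m$ of $\mathcal A$.

Both sides remain ample. Exactly one port of $\mathcal C$ and one of $\mathcal D$ have moved, and $\mathcal A$ and $\mathcal D$ each have at least two ports. The new division therefore crosses $\mathcal C\mid\mathcal D$. ∎

### A.5 Proof of Theorem 5

Each graph below has at most two covers, so Condition 1(3) is vacuous. For every listed cover with several variables, any partition has a part with no pure children, so Definition 2(3) holds.

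**(a)** The set $L=\{L_1,\dots,L_4\}$ is a cover in both graphs: take five of the $X_i$ as $C$ and the other five as neighbors. In $\mathcal G'$, $\{L_0\}$ is also a cover, with $C=\{L_1,L_2\}$ and neighbors $L_3,L_4$. No other set has pure children, and $L\subseteq PDe(\{L_0\})$. Both graphs are thus IL²H. Neither operator changes them, so the targets have four and five latent variables.

By Fubini's theorem, we can fix the parameters of the latent equations in each graph so that almost every choice of loading matrix $\Lambda$ and measured noise variances $d$ is faithful. Let $\Phi$ and $\Phi'$ be the resulting covariance matrices of $L$. Choose an invertible $Q$ with $Q\Phi Q^\top=\Phi'$. Then $(\Lambda Q,d)$ in $\mathcal G$ and $(\Lambda,d)$ in $\mathcal G'$ both give the measured covariance
$$\Lambda\Phi'\Lambda^\top+\operatorname{diag}(d).$$
Since $\Lambda\mapsto\Lambda Q$ is a linear bijection, both models are faithful for almost every $(\Lambda,d)$.

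**(b)** In both graphs, $\{L_1\}$ is a cover. The only other set with pure children is the set of all latent variables, which is also a cover. In $\mathcal G$, take $C=\{X_1,X_2,X_3\}$ and neighbors $Y_1,Y_2,Y_3$. In $\mathcal G'$, take $C=\{X_1,X_2,X_3,Y_1\}$ and neighbors $Y_2,\dots,Y_5$. The covers are nested, so both graphs are IL²H. No latent variable has a parent, so nothing is merged. The targets have two and three latent variables.

Choose faithful parameters for $\mathcal G$ with positive coefficients $\lambda_i$ on $L_2\to X_i$, and let $\omega=\operatorname{Var}(L_2)$. Apart from the contribution of $L_1$, the covariance of $X_1,X_2,X_3$ is
$$R=\omega\lambda\lambda^\top+\operatorname{diag}(d).$$
Every nearby symmetric matrix $R'$ has the same form, with parameters depending continuously on it:
$$\lambda_i'=\sqrt{\frac{R'_{ij}R'_{il}}{\omega R'_{jl}}},\qquad d_i'=R'_{ii}-\omega(\lambda_i')^2,\qquad \{i,j,l\}=\{1,2,3\}.$$
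View the chosen model as a model for $\mathcal G'$ with zero coefficients from $L_3$. An arbitrarily small perturbation makes it faithful to $\mathcal G'$. The formulas reproduce its measured covariance with parameters of $\mathcal G$ close to the original ones. These are faithful too, because faithfulness is an open condition.

**(c)** Both $\{L_0\}$ and $\{L_1,L_2\}$ are covers, through their measured children. Their union is not, since Definition 2(1) allows $C$ at most one $Y_i$ and two $X_i$. The only other set with a pure child is $\{L_1\}$ in $\mathcal G'$, and it has just one. In $\mathcal G$ the two covers share no pure descendant, and in $\mathcal G'$ we have $L_0\in PDe(\{L_1,L_2\})$. Both graphs are thus IL²H.

Either orientation allows every positive definite covariance for $(L_0,L_1)$, and the other equations coincide. So the graphs have the same Gaussian distributions and the same faithful ones. The operator $\mathcal O_s$ fixes $\mathcal G$ but adds $L_2\to L_0$ to $\mathcal G'$. The two covers differ in size, so nothing is merged. The targets have different numbers of edges.

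In each case, an estimator has the same output distribution under both models. Its probability of being correct cannot exceed $1/2$ under both. ∎

### A.6 Proof of Theorem 6

By (R2), each maximal cover has at least two ports. If it had exactly two, each would be ample, hence large, hence latent. The cover would then be the middle of a chain or fork with no other neighbors, contrary to Condition 1(3). So every inner vertex of $T$ has degree at least three.

With probability tending to one, all estimated ranks are exact. Lemmas 3 and 4 then show that step 2 recovers $T$ as an unrooted tree, and Section 3.3 gives the size of each unit. By (R1), $\mathcal O_s$ joins each maximal cover completely to its child units and adds no other edges. Thus step 3 returns the skeleton of $\mathcal O_s(\mathcal G)$.

A cover $L$ of $\mathcal O_s(\mathcal G)$ equals $Pa(C)$, so it is a union of units. If it contained several, Definition 2(1) would allow each such unit $M$ at most $|M|$ children in $C$, giving $|C|\le|L|$. Hence each cover is a single unit. A unit has at most one parent unit, so there are no v-structures among covers.

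Finally, $\mathcal O_{\min}$ does not change $\mathcal O_s(\mathcal G)$. Suppose it merged $L$ into $P$. If the children of $L$ formed one cover, $L$ would have degree two in $T$. If the siblings of $L$ formed one cover $S$, then $P$, having degree at least three, would have a parent unit $Q$. In $\mathcal G$, the chain $Q\to P\to S$ would leave $P$ only $|L|=|P|$ other neighbors, contrary to Condition 1(3).

The output is therefore the Markov equivalence class of $\mathcal O_{\min}(\mathcal O_s(\mathcal G))$. ∎

### A.7 Proof of Proposition 7

Fix a maximal cover $M$ of size $k$. All ports are full, so a set of ports is ample exactly when it contains at least $k+1$ variables. By Definition 2, the ports contain $s\ge2k+2$ variables in total.

Suppose at most one port is latent. Then (R3) is vacuous. If $M$ has no latent child, it has at least $k+1$ measured children by Definition 2(1). If it has a latent child, it is the root, and it has at least $k+1$ measured children outside the excluded case. Putting exactly $k+1$ of them on one side gives (R2).

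Now suppose at least two ports are latent. The largest port size $c$ is attained by a latent port. Apply Condition 1(3) to the maximal covers containing this port and another latent port. It gives $s-c\ge2k+1$.

Given two disjoint pairs of ports, put the larger member of each pair with the smaller member of the other. The sizes of the two sides differ by at most $c$. Add the remaining ports one at a time to the smaller side, which preserves this bound. Each side ends with at least $(s-c)/2>k$ variables, proving (R3). The same construction with no prescribed pairs gives (R2). ∎

## References

- A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang (2011). Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.
- T. W. Anderson and H. Rubin (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, vol. 5.
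- P. Buneman (1971). The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*.
- M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky (2011). Learning latent tree graphical models. *JMLR* 12.
- W. H. Cunningham and J. Edmonds (1980). A combinatorial decomposition theory. *Canadian Journal of Mathematics* 32.
- X. Dong et al. (2024a). A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*. arXiv:2312.11001.
- X. Dong et al. (2024b). On the parameter identifiability of partially observed linear causal models. *NeurIPS*. arXiv:2407.16975.
- X. Dong et al. (2025). Score-based greedy search for structure identification of partially observed linear causal models. arXiv:2510.04378.
- **[H]** B. Huang, C. Low, F. Xie, C. Glymour and K. Zhang (2022). Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*. Numbering follows arXiv:2210.01798.
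- A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. T. Chang and Y. Kluger (2020). Spectral neighbor joining for reconstruction of latent tree models. arXiv:2002.12547.
- L. Kong, G. Chen, B. Huang, E. P. Xing, Y. Chi and K. Zhang (2024). Learning discrete concepts in latent hierarchical models. arXiv:2406.00519.
- E. Kummerfeld and J. Ramsey (2016). Causal clustering for 1-factor measurement models. *KDD*.
- I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes and K. Zhang (2024). Score-based causal discovery of latent variable causal models. *ICML*. arXiv:2605.20396.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes (2006). Learning the structure of linear latent variable models. *JMLR* 7.
- S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38(3), 1665–1685.
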